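# Colocating tasks with a fixed matrix of side effects: easy and hard coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the side-effects model of Pascual and Rzadca, tasks with sizes and types share identical machines, and a matrix of coefficients $\alpha_{s,t}$ states how much each type disturbs each other type. We ask for which *fixed* matrices the total linear cost can be minimized exactly in polynomial time, with any number of machines and any sizes.

For two types, we show that every fixed matrix admits a polynomial algorithm. For three types, we consider symmetric positive definite matrices with at most one non-interfering pair of types. The problem is polynomial if the three numbers $\operatorname{arcosh}(\sqrt{\alpha_{s,s}\alpha_{t,t}}/\alpha_{s,t})$ satisfy the strict triangle inequalities, and strongly NP-hard if one of them exceeds the sum of the other two.

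For any fixed number $T\ge3$ of types, we give an algebraic condition that yields a polynomial algorithm and another that yields strong NP-hardness. Together they cover all diagonally stable matrices outside an algebraic hypersurface, and likewise all symmetric positive definite matrices outside a hypersurface. Among the matrices in the experiments of Pascual and Rzadca, those with two and three types give polynomial problems, and the one with four types gives a strongly NP-hard problem. The degrees of our polynomials depend on the matrix.

**Keywords:** Scheduling, Colocation, Computational complexity, Dynamic programming, Diagonal stability

## 1. Introduction

A data center places many tasks on each machine, and these tasks disturb one another. The disturbance depends on what the tasks do: two memory-bound processes suffer more from sharing a machine than a memory-bound and a CPU-bound one. [Pascual and Rzadca, 2018] model this by giving each task a size and a type, and each ordered pair of types a coefficient. They call the minimization of the resulting total cost Partition with Side Effects (PSE).

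They prove that PSE is strongly NP-hard when the number of types is unbounded, and leave open the case of a constant number of types. In that case their exact algorithms are polynomial if the number of machines, or of distinct sizes, is also constant. With arbitrary machines and sizes, they solve the cases that reduce to one type: types that are independent, equivalent, or too hostile ever to share a machine.

The two parts of an instance have different lifetimes. Tasks and available machines change constantly, whereas the coefficients are measured once for given applications and hardware. This suggests a question which, to our knowledge, has not been asked: *for which fixed matrices of coefficients is the problem easy?*

The answer is not determined by the number of types, or by which coefficients are zero. Take a rational $\rho\in[0,1/2]$ and the matrix

$$\begin{pmatrix}1&1/2&\rho\\ 1/2&1&1/2\\ \rho&1/2&1\end{pmatrix}. \tag{1}$$

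The experiments of Pascual and Rzadca use $\rho=1/4$. We show that the problem is polynomial when $\rho>1/7$ and strongly NP-hard when $\rho<1/7$.

This threshold is one case of a general classification. A matrix is *stable* if one can choose a size for each type so that the cost of a machine is a strictly convex function of its numbers of tasks. For symmetric matrices this means positive definite. For each $T\ge3$, we classify all stable matrices outside a hypersurface as polynomial or strongly NP-hard. For two types, all fixed matrices are polynomial, stable or not.

The algorithms rest on one structural property. Each type ranks the machines by the harm that a unit of its load causes there, and sends its largest tasks where the harm is lowest. For the easy matrices, we prove that in an optimal allocation these rankings agree up to an additive constant, independent of the sizes. A dynamic program can then fill the machines one after another.

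Section 2 defines the classes of matrices, and Section 3 proves hardness. Section 4 gives the dynamic program and an exchange argument, which we apply to two types in Section 5 and to several types in Section 6. Section 7 proves the classification, and Section 8 applies it to the matrices used in experiments. Earlier work is discussed in Section 9, and the remaining cases in Section 10.

## 2. Theory: colocation with a fixed matrix

There are $n$ tasks, $m\le n$ identical machines and $T$ types. Task $i$ has a positive integer size $p_i$ and a type $t_i$. The matrix $A=(\alpha_{s,t})$ has non-negative integer entries; a rational matrix is first scaled to an integer one. In an allocation, task $i$ has cost $\sum_j p_j\alpha_{t_j,t_i}$, where $j$ ranges over the tasks on its machine, including $i$. We write PSE($A$) for the problem of minimizing the sum of these costs when $A$ is fixed.

For a machine $M$, let $x_t$ be its number of tasks of type $t$, and let $L_t$ be their total size. We call $x$ the *count vector* of $M$, and $u=Ax$ its *price vector*. Grouping the terms by the task that causes them, the cost of $M$ is

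$$\sum_{t=1}^T u_tL_t. \tag{2}$$

Prices depend only on counts. Hence, if a machine is strictly cheaper than another for type $t$ in an optimal allocation, its tasks of type $t$ are at least as large as those of the other. Otherwise, swapping two tasks would lower the cost.

Inequalities and absolute values of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. A matrix is *positive* if all its entries are strictly positive. The symbols $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness, and $\operatorname{adj}$ denotes the adjugate. For $\pi\in\mathbb R^T$, let $D_\pi$ be the diagonal matrix with diagonal $\pi$.

The following definitions apply to any real square matrix $A$. Put

$$S(\pi)=D_\pi A+A^\top D_\pi .$$

If all tasks of type $t$ have size $\pi_t$, a machine costs $\frac12x^\top S(\pi)x$. We call $A$ *stable* if $S(\pi)\succ0$ for some $\pi>0$. This is the usual notion of diagonal stability.

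A stable matrix is invertible. We then write $B=A^{-1}$ and

$$H(\pi)=D_\pi B+B^\top D_\pi,\qquad\text{so that}\qquad S(\pi)=A^\top H(\pi)A .$$

We distinguish two disjoint classes of stable matrices.

- $A$ is **coherent** if $\operatorname{adj}H(\pi)$ is positive for every $\pi\neq0$ with $H(\pi)\succeq0$.
- $A$ is **frustrated** if, for some $\pi>0$ with $H(\pi)\succ0$, the matrix $Q=H(\pi)^{-1}$ has a *negative triangle*: three distinct indices with $Q_{r,s}Q_{s,t}Q_{r,t}<0$.

Informally, $Q_{s,t}$ is the gain from colocating the larger tasks of type $s$ with the larger tasks of type $t$, when sizes are close to $\pi$. A negative triangle consists of three such preferences that cannot all be satisfied.

## 3. Complexity

**Proposition 3.1.** *If $A$ is frustrated, the decision version of* PSE($A$) *is strongly NP-complete.*

*Proof.* Membership in NP is clear. We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [Garey and Johnson, 1979]. Its input consists of three lists of integers $a_{t,1},\dots,a_{t,m}$, for $t=1,2,3$. It asks whether they can be split into $m$ triples of equal sum, each with one element from each list. After replacing $a_{t,j}$ by $ma_{t,j}-\sum_i a_{t,i}$, each list sums to zero and each triple must sum to zero.

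*Construction.* Let $\pi$ witness frustration, with $Q_{1,2}Q_{1,3}Q_{2,3}<0$. By continuity and scaling, we may take $\pi$ integral. Write $S=S(\pi)$, so that $Q=AS^{-1}A^\top$. Put

$$(\gamma_1,\gamma_2,\gamma_3)=h\,(Q_{2,3},Q_{1,3},Q_{1,2}),\qquad \kappa=-h^2Q_{1,2}Q_{1,3}Q_{2,3}.$$

We choose the positive integer $h$ so that $\kappa\geq4$ and so that all $\gamma_t$ and all matrices $\gamma_tS^{-1}A^\top$ are integral. Constants in $O(\cdot)$ depend only on $A$, $\pi$ and $h$.

To a triple $(a_1,a_2,a_3)$ we associate $f=(\gamma_1a_1,\gamma_2a_2,\gamma_3a_3,0,\dots,0)^\top$. Then

$$f^\top Qf=\sum_{t\le3}(Q_{t,t}\gamma_t^2+\kappa)a_t^2-\kappa(a_1+a_2+a_3)^2 . \tag{3}$$

Let $R=\sum_{t\le3}\sum_j(Q_{t,t}\gamma_t^2+\kappa)a_{t,j}^2\ge0$. For any split into triples, the sum of (3) equals $R$ if all triples sum to zero, and is at most $R-4$ otherwise.

Put $f_{t,j}=\gamma_ta_{t,j}$ for $t\le3$, and $f_{t,j}=0$ for $t>3$. Let $\phi=1+\max|f_{t,j}|$, and let $N$ be a sufficiently large constant integer multiple of $m^4\phi^3$. The instance has $m$ machines. For each type $t$ and each $j\le m$, it has a *block* of $N$ tasks of type $t$ and size $\pi_t+f_{t,j}/N$. Multiplying the sizes by $N$ makes them positive integers, and the instance has polynomial size in unary. We use the unscaled sizes below.

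In an allocation, write the count vector of machine $k$ as $x_k=N\mathbf 1+\xi_k$, and its load vector as $D_\pi x_k+E_k$. We have $\sum_k\xi_k=\sum_kE_k=0$. By (2), the total cost is $C_0+\Phi$, where

$$C_0=\tfrac12mN^2\,\mathbf 1^\top S\mathbf 1,\qquad \Phi=\sum_k\left(\tfrac12\xi_k^\top S\xi_k+E_k^\top A\xi_k\right).$$

The $k$-th term of $\Phi$ is at least $-\frac12E_k^\top QE_k$, with equality when $\xi_k=-S^{-1}A^\top E_k$. We show that the matching exists if and only if some allocation has $\Phi\le1-R/2$.

*From a matching to an allocation.* Let $f_k$ be the vector of the $k$-th triple. Give machine $k$ the three blocks of this triple and one block of each further type. The vectors $\xi_k=-S^{-1}A^\top f_k$ are integral, sum to zero and have norm $O(\phi)$. We reach the counts $N\mathbf 1+\xi_k$ by moving $O(\phi)$ tasks into or out of each machine. Then $E_k=f_k+O(\phi^2/N)$, and

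$$\Phi=-R/2+O(m\phi^3/N)\le1-R/2 .$$

*From an allocation to a matching.* Suppose that $\Phi\le1-R/2$. As $\|E_k\|_\infty\le m\phi$, each term of $\Phi$ is at least $-O(m^2\phi^2)$. Each term is therefore at most $O(m^3\phi^2)$. Since $S\succ0$, we get $\|\xi_k\|=O(m^2\phi)$.

Move the surplus tasks so that each machine has exactly $N$ tasks of each type. The new vectors are $E'_k=E_k+O(m^2\phi^2/N)$. Thus

$$\sum_kE_k'^\top QE'_k\ \ge\ \sum_kE_k^\top QE_k-O(m^4\phi^3/N)\ \ge\ -2\Phi-1\ \ge\ R-3 .$$

For each type, the fractions of the blocks placed on the machines now form a doubly stochastic matrix. The left-hand side is a convex function of these $T$ matrices, because $Q\succ0$. By Birkhoff's theorem, its maximum is attained at permutation matrices. These define a split for which the sum of (3) is at least $R-3$. All its triples therefore sum to zero. □

Hardness also holds if only a principal submatrix of $A$ is frustrated, since an instance need not use every type.

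## 4. The bounded lag property

An allocation has *lag at most $K$* if its machines can be ordered so that the following holds. Whenever $M$ precedes $M'$ and both host a task of type $t$, their prices satisfy $u_t\le u'_t+K$.

### 4.1. DynIntervals: allocation with bounded lag

List the tasks of each type by non-increasing size. A set of tasks is *simple* if its intersection with each list is a union of at most $K+1$ intervals. Let $c(X)$ be the cost of one machine hosting the set $X$.

Algorithm DynIntervals sets $C(\emptyset,0)=0$ and $C(X,0)=\infty$ for $X\neq\emptyset$. For each simple set $X$ and each $r=1,\dots,m$, it computes

$$C(X,r)=\min\{\,C(Y,r-1)+c(X\setminus Y)\ :\ Y\subseteq X,\ Y\text{ simple}\,\}. \tag{4}$$

It returns an allocation attaining $C(J,m)$, where $J$ is the set of all tasks.

**Proposition 4.1.** *Let $K\geq0$ be an integer.* DynIntervals *uses $n^{O((K+1)T)}$ arithmetic operations. If some optimal allocation has lag at most $K$, it returns an optimal allocation.*

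*Proof.* There are at most $(n+1)^{2(K+1)T}$ simple sets, which gives the running time. Every finite value in (4) is the cost of an allocation. It thus suffices to find an optimal allocation in which, for every $r$, the first $r$ machines host a simple set.

Take an optimal allocation with an order witnessing lag $K$, and keep its count vectors. For each type $t$, sort the machines by non-decreasing $u_t$, breaking ties by the witnessing order. Refill them in this sequence from the list of type $t$. By (2), the cost does not increase.

Fix $r$ and $t$, and call the first $r$ machines of the witnessing order *early*. If no other machine hosts type $t$, the early machines host its whole list. Otherwise, let $\theta$ be the lowest price $u_t$ of a non-early machine hosting type $t$.

All tasks of type $t$ with price below $\theta$ are on early machines, and none with price above $\theta+K$ is. At each of the prices $\theta,\dots,\theta+K$, the early machines host an initial segment of the tasks with that price. The first of these segments adjoins the tasks with price below $\theta$. Hence there are at most $K+1$ intervals. □

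### 4.2. An exchange that works for all sizes

To bound the lag, we replace two machines by one that is dearer than both for every type and one that is cheaper than both. The next lemma gives a condition, on counts alone, under which this lowers the cost.

**Lemma 4.2.** *Let two machines of an allocation have count vectors $x$ and $x'$. Let $y$ be a vector of non-negative integers, and put*

$$e=A(y-x),\qquad e'=A(y-x'),\qquad \Delta_t=e'_t(y_t-x_t)+e_t(y_t-x'_t).$$

*If $e\ge0$, $e'\ge0$, $e+e'>0$, $\Delta\le0$ and $\Delta\ne0$, then the allocation is not optimal.*

*Proof.* Put $\bar x_t=(e'_tx_t+e_tx'_t)/(e_t+e'_t)$. The assumptions give $y_t\le\bar x_t\le x_t+x'_t$, and $y_t<\bar x_t$ for some $t$.

Pool the tasks of the two machines. Give one machine the $y_t$ smallest tasks of each type $t$, and give the rest to the other. Let $F_t(j)$ be the total size of the $j$ smallest pooled tasks of type $t$, interpolated linearly between integers. This function is convex and strictly increasing.

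Let $\ell=A(x+x'-y)$. The new price vectors are $\ell+e+e'$ and $\ell$. The old ones are $Ax=\ell+e'$ and $Ax'=\ell+e$. If $L$ and $L'$ are the old loads, the cost changes by

$$\sum_t\left[(e_t+e'_t)F_t(y_t)-e'_tL_t-e_tL'_t\right].$$

By convexity,

$$e'_tL_t+e_tL'_t\ \ge\ e'_tF_t(x_t)+e_tF_t(x'_t)\ \ge\ (e_t+e'_t)F_t(\bar x_t).$$

Every summand is thus non-positive, and at least one is negative. □

## 5. Special case: two types

In this section $A=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ is any non-negative integer matrix, and $K=2(a+1)(d+1)$. A machine is *mixed* if it hosts both types.

**Lemma 5.1.** *If $b+c>0$, no optimal allocation has two mixed machines $M,M'$ with $u'_1>u_1+K$ and $u_2>u'_2+K$.*

*Proof.* Suppose that an optimal allocation has two such machines.

*Case $ad>bc$.* Let $B=A^{-1}$ and $U=(u'_1,u_2)^\top$. We have

$$(BU)_1=\frac{du'_1-bu_2}{ad-bc}\ge x_1\ge0,\qquad (BU)_2=\frac{au_2-cu'_1}{ad-bc}\ge x'_2\ge0 .$$

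We apply Lemma 4.2 with $y=\lceil BU\rceil$. Since $Ay\ge U$, we have $e,e'\ge0$, $e_1>K$ and $e'_2>K$.

The rounding gives $e'_1\le a+b$. If $b=0$, then $(BU)_1=x'_1$ is an integer and $e'_1=0$. In either case, $e'_1\le(a+1)b$. Using $y-x=Be$ and $y-x'=Be'$, we get

$$\begin{aligned}(ad-bc)\Delta_1&=e'_1(de_1-be_2)+e_1(de'_1-be'_2)\\&\le e_1(2de'_1-be'_2)\ \le\ e_1b\,\big(2d(a+1)-e'_2\big).\end{aligned}$$

Hence $\Delta_1\le0$, strictly if $b>0$. Symmetrically, $\Delta_2\le0$, strictly if $c>0$. By Lemma 4.2, the allocation is not optimal.

*Case $ad\le bc$.* Let $z=x'-x$. Since $(Az)_1>0>(Az)_2$, the coordinates of $z$ have strictly opposite signs. If $z_1>0>z_2$, then $az_1>b|z_2|$ and $d|z_2|>cz_1$, which gives $ad>bc$. So $z_1<0<z_2$.

Thus $M$ has more tasks of type 1 than $M'$. They are also at least as large, because $u_1<u'_1$. Therefore $\Lambda_1=L_1-L'_1>0$. Symmetrically, $\Lambda_2=L'_2-L_2>0$.

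Moving a task of type 1 and size $p$ from $M'$ to $M$ changes the cost by

$$p(u_1-u'_1+2a)+a\Lambda_1-c\Lambda_2 .$$

The first term is negative, so optimality gives $a\Lambda_1>c\Lambda_2$. Moving a task of type 2 from $M$ to $M'$ similarly gives $d\Lambda_2>b\Lambda_1$. Multiplying these inequalities gives $ad>bc$, a contradiction. □

**Proposition 5.2.** *For two types and integer coefficients,* PSE *can be solved exactly with $n^{O((\alpha_{1,1}+1)(\alpha_{2,2}+1))}$ arithmetic operations. In particular,* PSE($A$) *is polynomial for every fixed $2\times2$ matrix.*

*Proof.* By Proposition 4.1, it suffices to find an optimal allocation with lag at most $K$. If $b=c=0$, the groups of each type can be permuted among the machines at no cost, which gives lag 0.

Otherwise, take any optimal allocation and order its mixed machines by non-decreasing $u_1+u_2$. If one price drops by more than $K$ from a machine to a later one, the other price rises by more than $K$. Lemma 5.1 excludes this.

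Now take a machine that hosts only type $t$, at price $\theta$. Insert it into the gap just before the first mixed machine with $u_t>\theta$, or at the end if there is none. The mixed machines before it have $u_t\le\theta$, and those after it have $u_t>\theta-K$. Within each gap, order the machines of the same type by price. The machines hosting only type $t$ then appear in order of price, so the lag is at most $K$. □

## 6. Several types

We now bound the lag for every coherent matrix. We first find the exchange of Lemma 4.2 in real numbers, and then round it. A vector is *one-signed* if its coordinates are all strictly positive or all strictly negative.

### 6.1. The exchange in real numbers

The two lemmas of this subsection hold for any real coherent matrix, whatever the signs of its entries.

**Lemma 6.1.** *Let $A$ be coherent. Let $\pi\in\mathbb R^T$ and $\nu\ge0$ be not both zero, and suppose that $G=H(\pi)-D_\nu\succeq0$. Then every non-zero vector in $\ker G$ is one-signed. In particular, $\dim\ker G\le1$.*

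*Proof.* Write $H=H(\pi)$. We have $H\succeq D_\nu\succeq0$. This forces $\pi\ne0$, so $\operatorname{adj}H$ is positive.

If $H$ is singular, its kernel is spanned by a column $q>0$ of its adjugate. From $q^\top D_\nu q\le q^\top Hq=0$ we get $\nu=0$. So $\ker G$ is spanned by $q$.

If $H$ is invertible, then $Q=H^{-1}$ is positive. Let $Gv=0$ with $v\neq0$. Put $f=Hv=D_\nu v\ne0$ and $q=Q|f|$. Then $q>0$, $q\ge|v|$ and $Hq=D_\nu|v|$. Hence

$$0\le q^\top Gq=\sum_t\nu_tq_t(|v_t|-q_t).$$

No summand is positive, so all vanish. As $f\ne0$, some $\nu_t$ is positive, and for this $t$ we get $|(Qf)_t|=(Q|f|)_t$. Since $Q$ is positive, this implies $f\ge0$ or $f\le0$. Thus $v=Qf$ is one-signed.

Finally, any subspace of dimension two contains a non-zero vector with a zero coordinate. □

For $v\in\mathbb R^T$, define $\Psi(v)\in\mathbb R^T$ by $\Psi(v)_t=v_t(Bv)_t$. In Lemma 4.2, the price difference between the two machines changes from $e-e'$ to $e+e'$, and

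$$2\Delta=\Psi(e+e')-\Psi(e-e'). \tag{5}$$

We therefore want to enlarge a price difference in every coordinate without increasing $\Psi$.

**Lemma 6.2.** *Let $A$ be coherent, and let $\delta\ne0$ be a vector that is not one-signed. There is $\eta>0$ such that, whenever $\|h-\Psi(\delta)\|_\infty\le\eta$, some vector $v\ge|\delta|+\eta\mathbf 1$ satisfies $\Psi(v)=h$.*

*Proof.* Write $\operatorname{diag}(X)$ for the vector of diagonal entries of $X$. Consider the convex cone

$$\mathcal D=\big\{\,(\operatorname{diag}(BX),\ \operatorname{diag}(X)-r)\ :\ X\succeq0,\ r\ge0\,\big\}\subseteq\mathbb R^{2T}.$$

If $(X,r)$ represents the point $(h,g)$, then for all $\pi$ and $\nu$,

$$2\pi^\top h-\nu^\top g=\operatorname{tr}\big((H(\pi)-D_\nu)X\big)+\nu^\top r. \tag{6}$$

Taking $\nu=0$ and $H(\pi)\succ0$ shows that $\operatorname{tr}X=O(\|h\|)$. Consequently $\mathcal D$ is closed, and for fixed $h$ the coordinates of $g$ are bounded above.

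Suppose that $(X,r)$ represents a boundary point of $\mathcal D$. A supporting hyperplane gives $(\pi,\nu)\ne0$ for which (6) is non-negative on $\mathcal D$ and zero at this point. Non-negativity implies $\nu\ge0$ and $G=H(\pi)-D_\nu\succeq0$. Equality implies $\operatorname{tr}(GX)=0$, so the range of $X$ lies in $\ker G$. By Lemma 6.1, either $X=0$ or $X=vv^\top$ with $v>0$.

The point $(\Psi(\delta),(\delta_t^2)_t)$ is represented by $X=\delta\delta^\top$, which has neither form. It is therefore an interior point. Choose $\eta>0$ so small that, with $g_t=(|\delta_t|+\eta)^2$, we have $(h,g)\in\mathcal D$ for every $h$ in the statement.

For such an $h$, take the largest $\mu\ge0$ with $(h,g+\mu\mathbf 1)\in\mathcal D$. This is a boundary point, and any representation of it has $\operatorname{diag}(X)\ge g>0$. So $X=vv^\top$ with $v>0$. We obtain $\Psi(v)=h$ and $v_t^2\ge g_t$ for all $t$. □

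### 6.2. Rounding, and the exact algorithm

**Proposition 6.3.** *For every coherent matrix $A$ there is a constant $K$ with the following property. In every optimal allocation of every instance of* PSE($A$)*, the price vectors $u,u'$ of any two machines satisfy $\|u'-u\|_\infty\le K$, or $u<u'$, or $u>u'$.*

*Proof.* Suppose that no such constant exists. Then there is a sequence of pairs of machines, each from an optimal allocation of some instance, such that $u'-u$ is not one-signed and $\lambda=\|u'-u\|_\infty$ tends to infinity. Passing to a subsequence, we may assume that

$$\frac{u'-u}{\lambda}\to\delta,\qquad \frac{x_t+x'_t}{\lambda}\to\sigma_t\in[0,\infty]\quad\text{for each }t.$$

The vector $\delta$ is non-zero and not one-signed. The vector $z=B\delta$ is the limit of $(x'-x)/\lambda$, so $|z_t|\le\sigma_t$. Call type $t$ *heavy* if $\sigma_t>0$, and *light* otherwise. As $z\ne0$, some type is heavy.

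Take $\eta$ from Lemma 6.2. Choose $\varepsilon\in(0,\eta]$ with $\varepsilon<\eta\sigma_t$ for all heavy $t$. The lemma gives $v\ge|\delta|+\eta\mathbf 1$ such that $w=Bv$ satisfies

$$v_tw_t=\delta_tz_t-\varepsilon\quad(t\text{ heavy}),\qquad v_tw_t=\delta_tz_t=0\quad(t\text{ light}).$$

For a light type, $w_t=0$. For a heavy type, $|w_t|<\sigma_t$. This is clear if $\sigma_t=\infty$, and otherwise it follows from

$$v_t|w_t|\le\sigma_t|\delta_t|+\varepsilon<\sigma_tv_t .$$

For each pair in the sequence, put

$$y_t=\left\lfloor\frac{x_t+x'_t+\lambda w_t}{2}\right\rfloor\quad(t\text{ heavy}),\qquad y_t=0\quad(t\text{ light}).$$

Eventually $y\ge0$, and $(2y-x-x')/\lambda\to w$. In the notation of Lemma 4.2,

$$e/\lambda\to(v+\delta)/2>0,\qquad e'/\lambda\to(v-\delta)/2>0 .$$

For a heavy type, (5) gives $\Delta_t/\lambda^2\to-\varepsilon/2$. For a light type, $\Delta_t=-e'_tx_t-e_tx'_t$, which is eventually non-positive. Far enough along the sequence, Lemma 4.2 applies and contradicts optimality. □

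**Corollary 6.4.** *For every fixed coherent matrix $A$,* PSE($A$) *can be solved exactly in polynomial time.*

*Proof.* Order the machines of an optimal allocation by non-decreasing $u_1$. If $M$ precedes $M'$, then $u>u'$ is impossible. Proposition 6.3 thus gives $u\le u'+K\mathbf 1$, and Proposition 4.1 applies. □

## 7. The boundary between easy and hard matrices

We start with a fact used in all three subsections.

**Lemma 7.1.** *If $A$ is positive and invertible, $\pi\ne0$ and $H(\pi)\succeq0$, then $\pi>0$.*

*Proof.* We have $S(\pi)\succeq0$. Its diagonal entries are $2\pi_t\alpha_{t,t}$, so $\pi\ge0$. If $\pi_t=0$, its whole column $t$ vanishes. The entries of this column are $\pi_s\alpha_{s,t}$, so $\pi=0$. □

### 7.1. Almost every stable matrix is classified

**Proposition 7.2.** *For each $T\ge3$, some non-zero polynomial in the $T^2$ entries vanishes on every non-negative stable matrix that is neither coherent nor frustrated. The same holds for symmetric matrices, with a non-zero polynomial in their $T(T+1)/2$ free entries.*

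*Proof.* Matrices with a zero entry are covered by multiplying the polynomial by the product of all entries. Let $\mathcal Z$ be the set of real positive stable matrices that are neither coherent nor frustrated.

By the Tarski–Seidenberg theorem, $\mathcal Z$ is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial [Bochnak et al., 1998]. It thus suffices to show that each $A\in\mathcal Z$ is a limit of frustrated matrices, which are symmetric if $A$ is.

Fix $A\in\mathcal Z$. The set $\mathcal K=\{\pi\ne0:H(\pi)\succeq0\}$ is convex by Lemma 7.1.

*Step 1: $\operatorname{adj}H(\pi)$ has a zero entry for some $\pi\in\mathcal K$.* Otherwise, the signs of its entries are constant on $\mathcal K$. Its diagonal is positive, and it has no negative triangle because $A$ is not frustrated. Let $\Sigma$ be the diagonal matrix holding the signs of its first row. Then $\Sigma\,(\operatorname{adj}H(\pi))\,\Sigma$ is positive on $\mathcal K$, which means that $\Sigma A\Sigma$ is coherent. As $A$ is not coherent, $\Sigma$ contains both signs.

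Apply Lemma 6.2 to the matrix $\Sigma A\Sigma$ and the vector $\delta=\Sigma A\mathbf 1$. For this matrix, $\Psi(\delta)=|\delta|=A\mathbf 1$. We obtain $v>A\mathbf 1$ such that $w=(\Sigma A\Sigma)^{-1}v$ satisfies $v_tw_t=(A\mathbf 1)_t$. Hence $0<w<\mathbf 1$, and

$$v=\Sigma A\Sigma w\le Aw<A\mathbf 1,$$

a contradiction. Fix $\pi$ as in Step 1, and write $H=H(\pi)$.

*Step 2: $H$ is a limit of positive definite matrices whose inverses have a zero off-diagonal entry.* If $H\succ0$, then $H$ itself has this property. Otherwise, $\ker H$ contains a vector $v$ with $v_t=0$ and $v_s\neq0$ for some $s,t$. This is clear if the kernel has dimension at least two. If it is spanned by $v$, the adjugate is a non-zero multiple of $vv^\top$, and we use Step 1.

Write $H$ as the Gram matrix of $g_1,\dots,g_T\in\mathbb R^T$. Since $\sum_i v_ig_i=0$, the vectors $g_i$ with $i\ne t$ lie in a subspace $V$ of dimension $T-2$. Perturb the $g_i$ with $i\ne s,t$ into a basis of $V$. The projection of $g_s$ on the plane $V^\perp$ is zero. We can therefore perturb $g_s$ and $g_t$ so that their projections on $V^\perp$ are non-zero and orthogonal.

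The new Gram matrix is positive definite, and its Schur complement on $\{s,t\}$ is diagonal. The $(s,t)$ entry of its inverse is thus zero.

*Step 3: perturbing $A$.* Since $T\ge3$, an arbitrarily small symmetric perturbation of such an inverse has a negative triangle. So there are matrices $H'\succ0$ arbitrarily close to $H$ whose inverses have a negative triangle. Put

$$B'_{i,j}=B_{i,j}+\frac{H'_{i,j}-H_{i,j}}{\pi_i+\pi_j}.$$

Then $D_\pi B'+B'^\top D_\pi=H'$. Hence $(B')^{-1}$ is frustrated and close to $A$, and it is symmetric if $A$ is. □

The non-negative stable matrices contain an open cone, and a fixed non-zero polynomial vanishes on an $O(1/q)$ fraction of a grid of side $q$. So, for fixed $T$, we classify all but an $O(1/q)$ fraction of the stable matrices with entries in $\{0,\dots,q\}$. The same holds among symmetric matrices.

### 7.2. Three types: a triangle inequality

For a symmetric positive definite matrix and $s\ne t$, put

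$$\rho_{s,t}=\frac{\alpha_{s,t}}{\sqrt{\alpha_{s,s}\alpha_{t,t}}}\in[0,1),\qquad d_{s,t}=\operatorname{arcosh}\frac1{\rho_{s,t}}\in(0,\infty].$$

If two of the three pairs have coefficient zero, the problem splits into a one-type and a two-type problem, and is polynomial. We treat the other matrices.

**Proposition 7.3.** *Let $A$ be a symmetric positive definite $3\times3$ matrix of coefficients in which at most one pair of types has coefficient zero. Number the types so that $d_{1,3}$ is the largest of the three values.*

1. *If $d_{1,3}<d_{1,2}+d_{2,3}$, then $A$ is coherent, and* PSE($A$) *is polynomial.*
2. *If $d_{1,3}>d_{1,2}+d_{2,3}$, then $A$ is frustrated, and* PSE($A$) *is strongly NP-hard.*

*Proof.* To *normalize* a symmetric matrix, we scale its rows and columns by the same positive factors so that its diagonal is $\mathbf 1$. This preserves definiteness and the signs in the adjugate.

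Let the normalization of $B$ have entries $-a,-b,c$ in positions $(1,2),(2,3),(1,3)$. The sign of $a$ is that of $\rho_{1,2}-\rho_{1,3}\rho_{2,3}$, which is positive. So $0<a<1$, and likewise $0<b<1$. The cofactor formula, applied to $A$ and to $B$, gives

$$c=\frac{\rho_{1,2}\rho_{2,3}-\rho_{1,3}}{\sqrt{(1-\rho_{1,2}^2)(1-\rho_{2,3}^2)}},\qquad \rho_{1,3}=\frac{ab-c}{\sqrt{(1-a^2)(1-b^2)}} .$$

By the first identity and the addition formula for $\cosh$, the condition $d_{1,3}<d_{1,2}+d_{2,3}$ is equivalent to $c<\rho_{1,3}$. By the second identity, it is equivalent to

$$c\left(1+\sqrt{(1-a^2)(1-b^2)}\right)<ab. \tag{7}$$

The same equivalences hold with the inequalities reversed.

For $\pi>0$, put $\theta=\frac12\ln(\pi_2/\pi_1)$ and $\theta'=\frac12\ln(\pi_3/\pi_2)$. The normalization of $H(\pi)$ has entries $-\hat a,-\hat b,\hat c$, where

$$\hat a=a\cosh\theta,\qquad \hat b=b\cosh\theta',\qquad \hat c=c\cosh(\theta+\theta').$$

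The off-diagonal entries of its adjugate are $\hat a-\hat b\hat c$, $\ \hat b-\hat a\hat c$ and

$$\Gamma=\hat a\hat b-\hat c=\cosh\theta\cosh\theta'\,\big(ab-c(1+\tanh\theta\tanh\theta')\big).$$

Its determinant is $(1-\hat a^2)(1-\hat b^2)-\Gamma^2$.

*Case 1.* Here $A$ is positive. Let $\pi\ne0$ satisfy $H(\pi)\succeq0$; by Lemma 7.1, $\pi>0$. Semidefiniteness gives $\hat a,\hat b\le1$, that is,

$$|\tanh\theta|\le\sqrt{1-a^2},\qquad |\tanh\theta'|\le\sqrt{1-b^2}.$$

Hence $\Gamma>0$: this is immediate if $c\le0$, and follows from (7) otherwise. As the determinant is non-negative, $\hat a,\hat b<1$. Then $\hat a-\hat b\hat c>\hat a(1-\hat b^2)>0$, and similarly $\hat b-\hat a\hat c>0$. The adjugate is positive semidefinite with positive off-diagonal entries, so it is positive.

*Case 2.* Here $0<c\le ab$. For $\omega\in[0,1)$, choose $\pi$ with

$$\tanh\theta=\omega\sqrt{1-a^2},\qquad \tanh\theta'=\omega\sqrt{1-b^2}.$$

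Then $\hat a,\hat b<1$. Since (7) is reversed, $\Gamma$ vanishes at some $\omega_0\in[0,1)$ and is negative beyond it. At $\omega_0$, we have $H(\pi)\succ0$, and the other two off-diagonal entries of the adjugate are positive. For $\omega$ slightly larger than $\omega_0$, the inverse of $H(\pi)$ therefore has a negative triangle. □

For the matrix (1), $d_{1,2}+d_{2,3}=2\operatorname{arcosh}2=\operatorname{arcosh}7$. This gives the threshold $\rho=1/7$.

### 7.3. Two families with any number of types

**Proposition 7.4.** *Let $A$ be positive and invertible, and suppose that $A^{-1}$ has no positive off-diagonal entry (that is, $A$ is an inverse M-matrix). Then $A$ is coherent.*

*Proof.* Put $r=A\mathbf 1$ and $\pi_t=(A^\top\mathbf 1)_t/r_t$. Then $H(\pi)r=\pi+\mathbf 1>0$, and $H(\pi)$ has no positive off-diagonal entry. So $D_rH(\pi)D_r$ is strictly diagonally dominant with a positive diagonal, and $A$ is stable.

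Now take any $\pi\ne0$ with $H(\pi)\succeq0$. By Lemma 7.1, $\pi>0$, so $H(\pi)$ has no positive off-diagonal entry. It is irreducible, since otherwise $B$, and hence $A$, would be block diagonal. By the Perron–Frobenius theorem, either its inverse is positive or its kernel is spanned by a positive vector. In both cases its adjugate is positive. □

When distinct types interfere only weakly, the classification of symmetric matrices has no exceptions.

**Corollary 7.5.** *Let $A$ be a symmetric non-negative integer matrix whose off-diagonal entries are at most $\beta\ge1$ and whose diagonal entries are at least $2T\beta^2$. If the relation "$\alpha_{s,t}>0$" is transitive,* PSE($A$) *is polynomial. Otherwise it is strongly NP-hard.*

*Proof.* By diagonal dominance, $A\succ0$. If the relation is not transitive, some three types contain exactly one pair with coefficient zero. Proposition 7.3 applies to them with $d_{1,3}=\infty$.

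Otherwise, $A$ splits into positive diagonal blocks, which define independent problems. Write a block as $D+F$, where $D$ is its diagonal. Its inverse is

$$D^{-1}-D^{-1}\Big(F+\sum_{k\ge1}(-1)^kF(D^{-1}F)^k\Big)D^{-1}.$$

The entries of $F(D^{-1}F)^k$ are at most $\beta(2\beta)^{-k}$, and these bounds sum to at most 1. The off-diagonal entries of $F$ are at least 1. Thus Proposition 7.4 and Corollary 6.4 apply to each block. □

## 8. The matrices used in experiments

After scaling, the simulations of [Pascual and Rzadca, 2018, Section 8.1.2] use

$$A_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_3=\begin{pmatrix}4&2&1\\2&4&2\\1&2&4\end{pmatrix},\qquad A_4=\begin{pmatrix}4&3&2&1\\3&4&3&2\\2&3&4&3\\1&2&3&4\end{pmatrix}.$$

**Proposition 8.1.** PSE($A_2$) *and* PSE($A_3$) *are polynomial.* PSE($A_4$) *is strongly NP-hard, but becomes polynomial when any one type is removed.*

*Proof.* Proposition 5.2 covers $A_2$. The matrix $A_3$ is a multiple of (1) with $\rho=1/4>1/7$. For $A_4$ and $\pi=(1,4,10,40)$, we have

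$$10B=\begin{pmatrix}6&-5&0&1\\-5&10&-5&0\\0&-5&10&-5\\1&0&-5&6\end{pmatrix},\qquad 10H(\pi)=\begin{pmatrix}12&-25&0&41\\-25&80&-70&0\\0&-70&200&-250\\41&0&-250&480\end{pmatrix}.$$

The leading principal minors of $10H(\pi)$ are $12$, $335$, $8200$ and $214400$, so it is positive definite. It maps $(410,150,25,-22)$ to $(268,0,0,0)$, and $(-88,25,60,41)$ to $(0,0,0,1072)$. Hence $Q_{1,2}>0$, $Q_{2,4}>0$ and $Q_{1,4}<0$, and $A_4$ is frustrated.

Removing a type leaves a positive definite matrix whose values $\rho_{s,t}$ are $(\frac34,\frac34,\frac12)$ or $(\frac34,\frac12,\frac14)$. After applying $\cosh$, the condition of Proposition 7.3(1) reads $2<23/9$ in the first case and $4<(8+\sqrt{21})/3$ in the second. Both inequalities hold. □

## 9. Related work

**The side-effects model.** The closest work is [Pascual and Rzadca, 2018]. Their algorithm CutJuxtapose takes time $O(n^{(m-1)T}(m!)^{T-1})$, or $O(n^{2(m-1)}m^3)$ for two types. For the matrices covered here, we remove $m$ from the exponent. Sorting tasks by price is a form of their ordered sizes property, and DynIntervals extends their single-type algorithm BestOrS.

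For the maximum cost, [Pascual and Rzadca, 2017] give an approximation scheme with a constant number of types and constant coefficients. They also show how the shape of a two-type optimum changes with the coefficient. That objective is already NP-hard for one type.

**Consecutive partitions.** [Chakravarty et al., 1985] and [Anily and Federgruen, 1991] give conditions under which an optimal partition of one ordered list consists of intervals, so that dynamic programming applies. PSE has one list per type, and the difficulty lies in aligning the lists.

**Assignment and transport.** Uncrossing two parts of a solution is the standard argument for Monge costs [Burkard et al., 1996]. In multi-marginal transport on the line, a sign condition on triples of mixed derivatives ensures monotone solutions; see the survey [Pass, 2015]. Our negative triangle is the failure of this condition for the cost $-f^\top Qf$. [Çela et al., 2015] separate easy and hard block patterns in the quadratic assignment problem, a question similar in spirit to ours.

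**Semidefinite relaxations.** Section 6.1 borrows an idea from power-flow analysis, where $\Psi$ is the power-flow map of a resistive network with conductance matrix $B$. There, the Perron–Frobenius theorem applied to a dual matrix forces a semidefinite solution to have rank one [Lavaei and Low, 2012]. That argument uses the signs of the off-diagonal entries of $B$. Lemma 6.1 needs only a positive adjugate, which lets the algorithm reach the boundary of the hard class. For example, (1) is coherent but not an inverse M-matrix when $1/7<\rho<1/4$.

## 10. Discussion and conclusions

With two types, every fixed matrix gives a polynomial problem. With three or more types, almost every stable matrix is either coherent, and then polynomial, or frustrated, and then strongly NP-hard. In particular, PSE is NP-complete for a constant number of types, even with fixed coefficients. Unless P = NP, three is the smallest number of types for which a fixed matrix can be hard.

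The classification is not complete. It omits the exceptional matrices of Proposition 7.2, including the equality case of Proposition 7.3. It also gives no general answer for matrices with at least three types that are not stable.

We do not claim that DynIntervals is practical. Its exponent grows with the lag, and the proof of Proposition 6.3 shows that a bound on the lag exists without giving its value. It would be useful to know the smallest lags for $A_2$ and $A_3$, and how close to optimal the algorithm is when run with $K=0$.
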